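\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{coro}{Corollary}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{compl}{Complement}
\theoremstyle{definition}
\newtheorem*{rema}{Remark}

\newcommand\rr{\mathbb{R}}
\newcommand\zz{\mathbb{Z}}
\newcommand\ee{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\pol{\mathcal{P}}
\newcommand\eps{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dist}{dist}

\title{On the exactness of optimal Monte-Carlo estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
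On an atomless probability space $(X,\mu)$, the mean over $n$ random points of law $\mu$ has worst-case mean squared error at least $1/n$. We prove that this minimum is attained by points which also integrate exactly a prescribed finite-dimensional space of functions. If $X$ is standard and $n$ is large, this can be any space of bounded functions satisfying a non-singularity condition. If $X$ is a closed connected Riemannian manifold of dimension $d$, $t\geq1$ and $n\geq C_Xt^d$, it can be the span of the Laplace eigenfunctions of eigenvalue at most $t^2$. Boundedness and the order $t^d$ are necessary.
\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Consider an atomless probability space $(X,\mu)$. By an \textit{$n$-sample} we mean a tuple $Z=(Z_1,\dots,Z_n)$ of random points of $X$, each of law $\mu$, with an arbitrary joint law. Averaging a real function $f\in L^2(X,\mu)$ over a sample gives an unbiased estimator of $\int_X f\diff\mu$. Its \textit{mean squared error} and \textit{worst-case mean squared error} are
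\[
\MSE_Z(f):=\Var\left(\frac1n\sum_{i=1}^n f(Z_i)\right),\qquad \MSE(Z):=\sup_{\Vert f\Vert_2=1}\MSE_Z(f).
\]
Pinochet Lobos \cite{PL} proved that $\MSE(Z)\geq\frac1n$ for every $n$-sample. Let us call $Z$ \textit{optimal} if equality holds. Independent points are optimal, and it is asked in \cite{PL} whether independence is necessary.

Taken literally, this question is settled by classical examples: pairwise independent samples are optimal, and so are stratified samples with proportional allocation. The second example shows more. If $V$ is the space of functions that are constant on each stratum, then $\MSE_Z(f)=\frac1n\dist(f,V)^2$, the distance being taken in $L^2(X,\mu)$. Thus an optimal sample can be \textit{exact} on a subspace $V$, in the sense that $\MSE_Z$ vanishes on $V$.

We study how far this goes. On which spaces can an optimal sample be exact, and how many points does it need? Can it, for instance, be a quadrature formula for polynomials?

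Let $V\subset L^2(X,\mu)$ have an orthonormal basis $1,F_1,\dots,F_m$, with $m\geq1$, and put $F:=(F_1,\dots,F_m)$. We say that $V$ is \textit{spread out} if some convolution power of the law of $F$ is not singular with respect to the Lebesgue measure of $\rr^m$.

\begin{thmA}
Let $(X,\mu)$ be an atomless standard probability space, and let $V\subset L^2(X,\mu)$ be a finite-dimensional space which contains the constants and is spread out. The following are equivalent.
\begin{enumerate}
\item[(i)] The functions of $V$ are essentially bounded.
\item[(ii)] Some optimal sample is exact on $V$.
\item[(iii)] For every large enough $n$, there is an $n$-sample $Z$ such that
\[
\MSE_Z(f)=\frac1n\dist(f,V)^2\qquad\text{for all }f\in L^2(X,\mu).
\]
\end{enumerate}
\end{thmA}

We give no bound on $n$ in this generality. For eigenfunctions of the Laplacian we find the right order of magnitude. If $X$ is a closed Riemannian manifold, let $\mu$ be its normalized volume, and let $\pol_t$ be the span of the eigenfunctions of the Laplacian $\Delta\geq0$ with eigenvalue at most $t^2$. A tuple of points whose mean integrates $\pol_t$ exactly is called a \textit{design}.

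\begin{thmB}
Let $X$ be a closed connected Riemannian manifold of dimension $d\geq1$. There is a constant $C_X$ such that, for all $t\geq1$ and all $n\geq C_Xt^d$, there is an $n$-sample $Z$ such that
\[
\MSE_Z(f)\leq\frac1n\dist(f,\pol_t)^2\qquad\text{for all }f\in L^2(X,\mu).
\]
In other words, $Z$ is optimal and is almost surely a design.
\end{thmB}

\begin{coro}
On such a manifold, for every $n\geq C_X$, there is an optimal $n$-sample $Z$ such that, for all $s>0$ and all $f$ in the Sobolev space $H^s(X)$,
\[
\MSE_Z(f)\leq C_X^{2s/d}\,n^{-1-2s/d}\,\Vert\Delta^{s/2}f\Vert_2^2.
\]
\end{coro}

\begin{rema}
We shall see that an optimal $n$-sample can be exact on $V$ only if $\dim V\leq n$. By Weyl's law, the order $t^d$ in Theorem B cannot be lowered. The exponent in the corollary is Bakhvalov's optimal exponent for randomized integration \cite{Bak}. We do not compute $C_X$, and our proof of Theorem B is an existence proof.

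Theorem A needs some hypothesis besides boundedness, since no sample is exact on $\one_A$ when $\mu(A)$ is irrational. The hypothesis we make holds whenever $V$ consists of $C^1$ functions on a connected manifold on which $\mu$ has a positive density. Indeed, no nontrivial combination of the $F_i$ is constant, so the images of the differentials of $F$ span $\rr^m$, and $(x_1,\dots,x_m)\mapsto\sum_jF(x_j)$ is a submersion near some point. This covers the polynomials of a given degree on a cube.
\end{rema}

\begin{rema}
Exactness alone has a long history. Equal-weight quadratures exist in great generality by a theorem of Seymour and Zaslavsky \cite{SZ}. Designs of every size $n\geq Ct^d$ were obtained by Bondarenko, Radchenko and Viazovska \cite{BRV} on spheres, and by Gariboldi and Gigante \cite{GG} on oriented manifolds. Theorem B contains these two results. A random rotation turns a spherical design into an exact sample, but we shall see that this sample is never optimal. When $m=1$, the existence of an exact sample is the complete mixability of the law of $F$, in the sense of \cite{WW}.

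Errors proportional to $\dist(f,V)^2$ are known when random weights are allowed. Repeating the rule of Ermakov and Zolotukhin \cite{EZ} gives $\frac{\dim V}{n}\dist(f,V)^2$, and least-squares rules \cite{Nak,MN} remove the factor $\dim V$ asymptotically. There are also unbiased rules that reach Bakhvalov's exponent on the cube \cite{KN,CG}, and Latin hypercubes and scrambled nets are within a bounded factor of being optimal \cite{Owen}. Finally, on tori and spheres, Theorem B gives point processes whose power spectrum vanishes at low frequencies and nowhere exceeds that of white noise. Spectra of this kind have been sought numerically \cite{HSD}; see also \cite{CM}.

What is new here, to our knowledge, is that the constant is exactly $1$, for finite $n$ and with equal weights: exactness is obtained without increasing the error of any square-integrable function.
\end{rema}

\section{Proofs}

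All random tuples have a deterministic length. For such a tuple $Y$ we write $Y(f):=\sum_if(Y_i)$, and we say that $Y$ has \textit{intensity} $p$ if $\ee Y(f)=\int fp\diff\mu$ for all bounded $f$. A tuple of constant intensity $n$ becomes an $n$-sample once it is put in a uniformly random order. For a kernel $H$ we write
\[
H[f]:=\iint H(x,y)f(x)f(y)\diff\mu(x)\diff\mu(y).
\]

We begin with an elementary description of the equality case in \cite{PL}. It gives the necessary conditions announced above.

\begin{prop}
Let $Z$ be an $n$-sample of an atomless probability space.
\begin{enumerate}
\item[(a)] Suppose $n\geq2$, and let $\nu$ be the average of the laws of $(Z_i,Z_j)$ over $i\neq j$. Then $Z$ is optimal if and only if $\nu=(1-K)\,\mu\otimes\mu$ for a positive semidefinite kernel $K$ with $|K|\leq1$.
\item[(b)] If $Z$ is optimal and exact on a finite-dimensional space $V$, then $\Vert v\Vert_\infty\leq\sqrt n\,\Vert v\Vert_2$ for all $v\in V$, and $\dim V\leq n$.
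\end{enumerate}
\end{prop}

\begin{proof}
(a) Put $B(f,g):=\int f\diff\mu\int g\diff\mu-\int f\otimes g\diff\nu$. Expanding the variance gives
\[
n\MSE_Z(f)=\Var_\mu(f)-(n-1)B(f,f).
\]
Each term is unchanged when a constant is added to $f$, so $Z$ is optimal if and only if $B$ is positive semidefinite. Suppose that it is. As $B(\one_A,\one_A)\leq\mu(A)^2$, the Cauchy--Schwarz inequality gives $|B(\one_A,\one_{A'})|\leq\mu(A)\mu(A')$. Hence $\nu\leq2\,\mu\otimes\mu$ on rectangles, and so on all measurable sets. This provides $K$, and $K[f]=B(f,f)$. The converse follows from the same identity.

(b) Let $\Pi$ be the orthogonal projection on $V$. Since $Z(\one_A)$ is an integer, $Z(\one_A)^2\geq Z(\one_A)$, so
\[
n\mu(A)-n^2\mu(A)^2\leq\Var Z(\one_A)=\Var Z(\one_A-\Pi\one_A)\leq n\mu(A)-n\Vert\Pi\one_A\Vert_2^2.
\]
Thus $|\int_Av\diff\mu|\leq\sqrt n\,\mu(A)\Vert v\Vert_2$ for all measurable $A$ and all $v\in V$, which is the first claim. Applying it to a countable dense subset of $V$, we see that an orthonormal basis $(v_k)$ satisfies $\sum_kv_k^2\leq n$ almost everywhere. Integration gives the second claim.
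\end{proof}

In particular, a random rotation of a fixed set of $n\geq2$ points of a sphere is not optimal, because $\nu$ is then singular.

Both theorems are proved along the same plan. Most of the points are \textit{free}, and they integrate $V$ approximately. A small proportion of \textit{correcting} points removes the remaining error on $V$. The correcting points create unwanted correlations, which we cancel by giving the opposite correlations to the free points.

For Theorem A, the free points come from the following variant of the classical construction of pairwise independent variables \cite{Jof}.

\begin{lemma}\label{lem:pairwise}
Given $\eps,M>0$ and $m\geq1$, there is $l_0$ with the following property. For every atomless probability space $(\Omega,\pi)$, every measurable $\phi:\Omega\to[-M,M]^m$ and every $l\geq l_0$, there are pairwise independent points $Y_1,\dots,Y_l$ of law $\pi$ such that $|Y(\phi)-l\int\phi\diff\pi|_\infty\leq\eps l$ almost surely.
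\end{lemma}

\begin{proof}
Cut $[-M,M]^m$ into $L_0$ cubes of side at most $\eps/2$, and fix an integer $L\geq 8M(L_0+1)/\eps$. Since $\pi$ is atomless, $\Omega$ can be partitioned into $L$ pieces of measure $1/L$ such that each piece, with at most $L_0$ exceptions, is mapped by $\phi$ into a single cube.

Fill an $L\times L$ array with labels in $\{1,\dots,L\}$ as follows. Choose one row uniformly, and give all its entries the same uniform label. Fill the other rows with independent uniform permutations. Two entries of the same row agree with probability $1/L$, so by symmetry they are independent and uniform. Two entries of different rows are independent and uniform given the chosen row. Now replace each label, independently, by a point drawn from $\pi$ conditioned on the corresponding piece. The $L^2$ points are pairwise independent, of law $\pi$.

The sum of $\phi$ over a row differs from $L\int\phi\diff\pi$ by at most $2ML$ for the chosen row, and by at most $L\eps/2+2ML_0$ for the others. The total error is at most $\frac34\eps L^2$. For $l$ large, it suffices to take $\lfloor l/L^2\rfloor$ independent arrays and fewer than $L^2$ further independent points.
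\end{proof}

\begin{proof}[Proof of Theorem A]
Clearly (iii) implies (ii), and (ii) implies (i) by the proposition. Assume (i), and fix a bounded version of $F$.

Call a tuple \textit{tame} if each of its points, and each pair of its points with distinct indices, has a bounded density with respect to $\mu$, respectively $\mu\otimes\mu$. A tame tuple $\Xi$ of intensity $p$ satisfies
\begin{equation}\label{eq:tame}
\Var\Xi(f)=\int f^2p\diff\mu+H_\Xi[f]
\end{equation}
for some bounded symmetric kernel $H_\Xi$. A \textit{block} is a tame tuple $\Xi$ whose \textit{sum} $\Xi(F)$ is almost surely constant. Let $e_1,\dots,e_m$ be the canonical basis of $\rr^m$, and $e_0:=0$.

\smallskip
\textit{Step 1: some blocks.} The convolution square of a bounded integrable function is continuous. Since $V$ is spread out, there is therefore an $s$ such that the law $\lambda$ of $F(x_1)+\dots+F(x_s)$ under $\mu^{\otimes s}$ dominates a positive multiple of the Lebesgue measure on a cube $z_0+[-2\tau,2\tau]^m$, with $\tau>0$.

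Disintegrate $\mu^{\otimes s}$ over $\lambda$. If $z$ is a random point of this cube with a bounded density, a \textit{group of sum $z$} is an $s$-tuple drawn from the conditional law above $z$. Different groups are drawn independently given their sums. The law of $z$ is dominated by a multiple of $\lambda$, so the group has a bounded density with respect to $\mu^{\otimes s}$. In the same way, two groups have a bounded joint density if their sums do.

Let $U_1,U_2$ be independent and uniform on $[-\frac12,\frac12)^m$. For $0\leq i\leq m$, three groups of sums
\[
z_0+\tau U_1,\qquad z_0+\tau U_2,\qquad z_0+\tau(e_i-U_1-U_2)
\]
form a block of sum $3z_0+\tau e_i$.

\smallskip
\textit{Step 2: the correcting points.} Let $\Xi_0,\dots,\Xi_m$ be any blocks of the same length such that $\Xi_i(F)=\Xi_0(F)+\tau e_i$, and let $p_0,\dots,p_m$ be their intensities. Let $k\geq2$ be an integer, and let $Y$ be a tame tuple such that $S:=Y(F)-\ee Y(F)$ satisfies
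\begin{equation}\label{eq:small}
|S|_\infty\leq\tau(k-2)\quad\text{almost surely.}
\end{equation}
Take new variables $U_1,U_2$ as above, independent of $Y$, and define $U_3\in[-\frac12,\frac12)^m$ by the condition
\[
(k_1,\dots,k_m):=(k,\dots,k)-S/\tau-U_1-U_2-U_3\in\zz^m.
\]
Given $Y$, the $U_j$ are uniform and pairwise independent. We have $0\leq k_i\leq2k$ and $\ee k_i=k$.

Draw three groups $G_j$ of sums $z_0+\tau U_j$. The four tuples $Y,G_1,G_2,G_3$ are pairwise independent. Then, for each $1\leq i\leq m$, draw $k_i$ copies of $\Xi_i$ and $2k-k_i$ copies of $\Xi_0$, independently given everything drawn before. Let $Z$ consist of $Y$, the three groups and these $2km$ copies.

By the choice of the $k_i$, the sum $Z(F)$ is constant. Moreover $Z$ is tame, because each copy is distributed as one of the $\Xi_i$ given everything outside it. So $Z$ is a block. The points added to $Y$ have intensity
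\[
p:=3p_G+k\sum_{i=1}^m(p_0+p_i),
\]
where $p_G$ is the intensity of $G_1$. The function $p$ \emph{does not depend on $Y$}, and $p\leq Ck$, with $C$ independent of $k$.

\smallskip
\textit{Step 3: blocks of prescribed intensity.} We claim that, for $r$ large, every bounded probability density $g\geq\frac12$ is such that $rg$ is the intensity of a block.

Use Step 2 with the blocks of Step 1 and $k:=\lfloor r/(4C)\rfloor$, so that $p\leq r/4$. The number $l:=r-\int p\diff\mu$ is an integer between $3r/4$ and $r$. Lemma \ref{lem:pairwise}, with $\eps:=\tau/(8C)$, provides $l$ pairwise independent points of density $(rg-p)/l$ which satisfy \eqref{eq:small}, as soon as $r$ exceeds a threshold independent of $g$. Taking them as $Y$ proves the claim.

Fix such an $r$, with $r\geq2\tau\sup|F|_\infty$. From now on, $\Xi_0$ is a block of intensity $r$, and $\Xi_i$ is a block of intensity $r+\tau F_i$ for $1\leq i\leq m$. By orthonormality, $\Xi_i(F)=\tau e_i$. Since their intensities lie in $V$, these blocks have the additional property that
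\begin{equation}\label{eq:orth}
\ee\,\Xi_i(f)=0\qquad\text{for all }f\perp V.
\end{equation}

\smallskip
\textit{Step 4: the free points.} We use Step 2 again, with the new blocks and $k:=\lfloor\delta n\rfloor$, for a small fixed $\delta>0$. Let $f\perp V$. Condition on $Y$ and the three groups. By \eqref{eq:orth}, by pairwise independence, and because $\ee k_i=k$,
\begin{align*}
\Var Z(f)&=\Var Y(f)+3\Var G_1(f)+k\sum_{i=1}^m\big(\Var\Xi_0(f)+\Var\Xi_i(f)\big)\\
&=\Var Y(f)+\int f^2p\diff\mu+H[f].
\end{align*}
Here, by \eqref{eq:tame}, $H$ is a symmetric kernel which does not depend on $Y$, and both $p$ and $|H|$ are at most $C'\delta n$, with $C'$ independent of $\delta$ and $n$.

It remains to choose $Y$. Put $n_1:=n-\int p\diff\mu$, $q:=(n-p)/n_1$ and $l:=\lfloor n_1/2\rfloor$. Let $h$ be obtained from
\[
\frac1{2l}\left(\frac{p\otimes p}{n_1}-H\right)
\]
by subtracting the $\mu$-mean in each variable in turn. This multiplies the supremum norm by at most $4$, and does not change the quadratic form on functions of zero integral. If $\delta$ is small enough, then $q\geq\frac12$ and $|h|\leq\frac14$ for all large $n$. So $q\otimes q+h$ is a probability density on $X^2$, with both marginals equal to $q$.

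Apply Lemma \ref{lem:pairwise} to this law, with $\phi(x,y):=F(x)+F(y)$ and $\eps:=\tau\delta$. Let $Y$ consist of the $l$ resulting pairs, and of one more independent point of density $q$ if $n_1$ is odd. For large $n$, the tuple $Y$ is tame and satisfies \eqref{eq:small}. Since $\int fq\diff\mu=-\frac1{n_1}\int fp\diff\mu$, we get
\[
\Var Y(f)=n_1\int f^2q\diff\mu-n_1\left(\int fq\diff\mu\right)^2+2l\,h[f]=\int f^2(n-p)\diff\mu-H[f].
\]
Thus $Z$ has intensity $n$, $Z(v)$ is constant for $v\in V$, and $\Var Z(f)=n\Vert f\Vert_2^2$ for $f\perp V$. This gives (iii).
\end{proof}

We turn to Theorem B. The above construction uses separate blocks for each dimension of $V$, which is too costly. Instead, we shall move all the correcting points along one vector field. Deforming a well-distributed configuration into a design is the idea of \cite{BRV}, and localized kernels are used for this purpose in \cite{GG}. We obtain the deformation from a contraction, because we need to control how each point depends on the others.

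From now on, $X$ is as in Theorem B, $|x-y|$ is the Riemannian distance, and $C$ denotes constants that depend only on $X$. At the price of increasing $C_X$, we may assume that $1/t$ is less than half the injectivity radius. Put
\[
\omega(x,y):=t^d\,(1+t|x-y|)^{-d-1}.
\]
This function changes by a bounded factor when $x$ or $y$ moves by $O(1/t)$, and
\begin{equation}\label{eq:omega}
\int\omega(x,z)\diff\mu(z)\leq C,\qquad\int\omega(x,z)\,\omega(z,y)\diff\mu(z)\leq C\omega(x,y).
\end{equation}
The second bound follows from the first, since one of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$.

We use two standard facts, whose proofs are recalled in the complement. The first is the existence of a curve $\gamma:[0,1]\to X$ such that
\begin{equation}\label{eq:curve}
\gamma\text{ maps the Lebesgue measure to }\mu,\qquad|\gamma(u)-\gamma(w)|\leq C|u-w|^{1/d}.
\end{equation}
If $[0,1]$ is cut into intervals $I_k$ with lengths between $1/M$ and $4/M$, where $M\geq t^d$, and if $z_k\in\gamma(I_k)$, then \eqref{eq:omega} gives
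\begin{equation}\label{eq:sums}
\sum_k\omega(x,z_k)\leq CM,\qquad\sum_k\omega(x,z_k)\,\omega(z_k,y)\leq CM\omega(x,y).
\end{equation}

For the second fact, let $\Delta_1$ be the Hodge Laplacian on $1$-forms, which we identify with vector fields. Fix an even $\chi\in C_c^\infty(\rr)$, real-valued and equal to $1$ on $[-1,1]$, and put $\Lambda:=\chi(\sqrt{\Delta_1}/t)$. This operator is self-adjoint, and $\Lambda\nabla v=\nabla v$ for $v\in\pol_t$, because $\Delta_1\nabla=\nabla\Delta$. Its kernel $\Lambda(x,y):T_yX\to T_xX$ satisfies
\begin{equation}\label{eq:kernel}
|\nabla_x^j\nabla_y^k\Lambda(x,y)|\leq Ct^{j+k}\omega(x,y)\qquad(0\leq j,k\leq2).
\end{equation}

On the Banach space of $C^1$ vector fields we use the equivalent norms
\[
\Vert A\Vert:=\sup_x\big(|A(x)|+t^{-1}|\nabla A(x)|\big),\qquad\Vert A\Vert_z:=\sup_x\frac{|A(x)|+t^{-1}|\nabla A(x)|}{\omega(z,x)}\quad(z\in X),
\]
and $\langle\cdot,\cdot\rangle$ denotes the $L^2$ inner product. For $a\in X$ and a tangent vector $b$ at $a$ with $|b|\leq1/t$, define the vector field
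\[
\Gamma_a(b):=\int_0^1\Lambda(\cdot,c(s))\,c'(s)\diff s,\qquad\text{where }c(s):=\exp_a(sb).
\]
Since $\Lambda$ is self-adjoint and fixes $\nabla v$,
\begin{equation}\label{eq:flux}
\langle\Gamma_a(b),\nabla v\rangle=v(\exp_ab)-v(a)\qquad(v\in\pol_t).
\end{equation}
Differentiating in $b$ and using \eqref{eq:kernel}, we also have
\begin{equation}\label{eq:Gamma}
\Gamma_a(0)=0,\qquad D\Gamma_a(0)=\Lambda(\cdot,a),\qquad\Vert D\Gamma_a(b)\Vert_a\leq C,\qquad\Vert D^2\Gamma_a(b)\Vert_a\leq Ct.
\end{equation}

The next lemma provides the correcting points. The field $R$ encodes the error they have to remove.

\begin{lemma}\label{lem:correct}
There are $\eta,C_0>0$, depending only on $X$, with the following property. Let $N\geq C_0t^d$ and $a_i:=\gamma(i/N)$ for $1\leq i\leq N$. For every $C^1$ field $R$ with $\Vert R\Vert<\eta/t$, there are a random $N$-tuple $W_R$, of intensity $p_R$, and a symmetric kernel $H_R$ such that:
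\begin{enumerate}
\item[(a)] $W_R(v)=\sum_iv(a_i)+N\langle R,\nabla v\rangle$ for all $v\in\pol_t$;
\item[(b)] $p_R\leq CN$, and $|p_R-p_{R'}|\leq CNt\,\Vert R-R'\Vert_z\,\omega(z,\cdot)$ for all $z\in X$;
\item[(c)] $|H_R|\leq CN\omega$, and $\Var W_R(f)\leq\int f^2p_R\diff\mu+H_R[f]$ for all $f\in L^2(X,\mu)$.
\end{enumerate}
Moreover $W_R$, $p_R$ and $H_R$ depend continuously on $R$, pointwise.
\end{lemma}

\begin{proof}
\textit{Step 1: construction.} Put $\rho:=\eta/t$. For $\xi=(\xi_1,\dots,\xi_N)$, with $\xi_i$ in the open unit ball of $T_{a_i}X$, consider the equation
\begin{equation}\label{eq:fixed}
A=\mathcal F(A):=R+\Lambda A-\frac1N\sum_{i}\Gamma_{a_i}(b_i),\qquad b_i:=\rho\xi_i+A(a_i).
\end{equation}
By \eqref{eq:sums} and \eqref{eq:Gamma}, $\Vert\mathcal F(0)\Vert\leq C_1\rho$, with $C_1$ independent of $\eta\leq1$. We work in the ball $\Vert A\Vert\leq3C_1\rho$, and take $\eta$ small enough that $|b_i|\leq1/t$ there. The differential of $\mathcal F$ is
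\[
D\mathcal F(A)B=\Big(\Lambda B-\frac1N\sum_i\Lambda(\cdot,a_i)B(a_i)\Big)+\frac1N\sum_i\big(D\Gamma_{a_i}(0)-D\Gamma_{a_i}(b_i)\big)B(a_i).
\]
At a point $x$, the first term is the error of a Riemann sum for $y\mapsto\Lambda(x,y)B(y)$, over pieces of $\gamma$ of diameter at most $CN^{-1/d}$. The gradient of this function is at most $Ct\,\omega(x,y)\,\omega(z,y)\Vert B\Vert_z$, and the same holds with $t^{-1}\nabla_x\Lambda$ in place of $\Lambda$. By \eqref{eq:sums}, the first term has $\Vert\cdot\Vert_z$-norm at most $CtN^{-1/d}\Vert B\Vert_z$. By \eqref{eq:Gamma} and \eqref{eq:sums}, the second has $\Vert\cdot\Vert_z$-norm at most $C\eta\Vert B\Vert_z$. The same estimates hold for $\Vert\cdot\Vert$.

We fix $\eta$ small, and take $C_0$ large, so that $D\mathcal F(A)$ has operator norm at most $\frac12$ for $\Vert\cdot\Vert$ and for every $\Vert\cdot\Vert_z$. Then \eqref{eq:fixed} has a unique solution $A$ in the ball. It lies in the interior, and is a smooth function of $(\xi,R)$ by the implicit function theorem. Put
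\[
\Phi_i:=A(a_i)/\rho,\qquad\zeta_i:=\xi_i+\Phi_i,\qquad W_i:=\exp_{a_i}(\rho\zeta_i).
\]
Taking the inner product of \eqref{eq:fixed} with $\nabla v$ and using \eqref{eq:flux} gives (a), for every $\xi$. We let the $\xi_i$ be independent, with a fixed smooth radial density compactly supported in the open unit ball, and we set $W_R:=(W_1,\dots,W_N)$.

\smallskip
\textit{Step 2: derivatives.} Let $\partial_k$ denote the derivative along a unit vector in the variable $\xi_k$. Let $\partial$ be either $\partial_k$, in which case we put $z:=a_k$ and $\sigma:=1/N$, or the derivative in $R$ along a field $B$, in which case $z$ is arbitrary and $\sigma:=\Vert B\Vert_z/\rho$. We claim that, for all $i$ and $j$,
\begin{equation}\label{eq:deriv}
|\partial\Phi_i|+|\partial\partial_j\Phi_i|\leq C\sigma\,\omega(z,a_i).
\end{equation}
Indeed, $(I-D\mathcal F)\partial A$ is either $-\frac\rho ND\Gamma_{a_k}(b_k)\,\partial\xi_k$ or $B$. So $\Vert\partial A\Vert_z\leq C\rho\sigma$, which bounds $\partial\Phi_i$. It follows that $|\partial_j\zeta_i|\leq C$ and, by \eqref{eq:sums}, that
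\[
\frac1N\sum_i|\partial\zeta_i|\,\omega(a_i,\cdot)\leq C\sigma\,\omega(z,\cdot).
\]
Differentiating \eqref{eq:fixed} twice, we find
\[
(I-D\mathcal F)\,\partial\partial_jA=-\frac{\rho^2}N\sum_iD^2\Gamma_{a_i}(b_i)(\partial\zeta_i,\partial_j\zeta_i).
\]
Hence $\Vert\partial\partial_jA\Vert_z\leq C\rho^2t\sigma\leq C\rho\sigma$, and the claim is proved.

\smallskip
\textit{Step 3: the intensity.} We use the following observation. Let a random vector have a fixed smooth density $\psi$, compactly supported in a convex open set. Let $\phi$ be a smooth map on this set, with $|D\phi|\leq\frac12$ and $|D^2\phi|\leq1$. The image of the vector under $\mathrm{id}+\phi$ has a density $\psi_\phi$, given by $\psi_\phi(u+\phi(u))=\psi(u)/\det(I+D\phi(u))$, and zero elsewhere. For two such maps,
\begin{equation}\label{eq:density}
\psi_\phi\leq C,\qquad|\psi_\phi-\psi_{\tilde\phi}|\leq C\Vert\phi-\tilde\phi\Vert_{C^1}.
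\end{equation}
To get the second bound, differentiate the formula in $u$, which bounds $\nabla\psi_\phi$, and then along the segment from $\phi$ to $\tilde\phi$.

Put $\alpha_{ik}:=\omega(a_i,a_k)/N\leq1/C_0$ and $\omega_i:=\omega(a_i,\cdot)$. By \eqref{eq:deriv}, if $C_0$ is large enough, the observation applies to $\Phi_i$ as a function of $\xi_i$, and to $(\Phi_i,\Phi_j)$ as a function of $(\xi_i,\xi_j)$. Passing from $\zeta_i$ to $W_i$ multiplies densities by a deterministic factor, which is at most $Ct^d\leq C\omega_i$ on the ball of radius $1/t$ around $a_i$; and $W_i$ lies in this ball.

Let $g_i$ be the density of $W_i$ given $(\xi_k)_{k\neq i}$. By \eqref{eq:deriv} and \eqref{eq:density}, we have $g_i\leq C\omega_i$, and:
\begin{itemize}
\item changing one $\xi_k$, $k\neq i$, changes $g_i$ by at most $C\alpha_{ik}\,\omega_i$;
\item replacing $R$ by $R'$ changes $g_i$ by at most $Ct\Vert R-R'\Vert_z\,\omega(z,a_i)\,\omega_i$.
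\end{itemize}
Since $p_R=\sum_i\ee g_i$, assertion (b) follows from \eqref{eq:sums}.

\smallskip
\textit{Step 4: the correlations.} Fix $i\neq j$, and condition on $(\xi_k)_{k\neq i,j}$. By \eqref{eq:deriv}, the map $(\Phi_i,\Phi_j)$ is within $C\alpha_{ij}$, in $C^1$ norm, of the map $(\Phi_i|_{\xi_j=0},\Phi_j|_{\xi_i=0})$. The latter would make $W_i$ and $W_j$ conditionally independent, with densities $g_i^0:=g_i|_{\xi_j=0}$ and $g_j^0:=g_j|_{\xi_i=0}$. By \eqref{eq:density}, the unconditional density $g_{ij}$ of $(W_i,W_j)$ therefore satisfies
\[
\big|g_{ij}(x,y)-\ee[g_i^0(x)g_j^0(y)]\big|\leq C\alpha_{ij}\,\omega_i(x)\,\omega_j(y).
\]
If two functions of independent variables have oscillations at most $c_k$ and $c_k'$ in the $k$-th variable, then their martingale increments are bounded by $c_k$ and $c_k'$, so their covariance is at most $\sum_kc_kc_k'$ in absolute value. With \eqref{eq:sums}, this gives
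\[
\big|\Cov\big(g_i^0(x),g_j^0(y)\big)\big|\leq C\sum_k\alpha_{ik}\alpha_{jk}\,\omega_i(x)\,\omega_j(y)\leq C\alpha_{ij}\,\omega_i(x)\,\omega_j(y).
\]
Finally $|g_i^0-g_i|\leq C\alpha_{ij}\omega_i$, and similarly for $j$. So the kernel $H_R:=\sum_{i\neq j}(g_{ij}-\ee g_i\otimes\ee g_j)$ satisfies
\[
|H_R|\leq C\sum_{i,j}\alpha_{ij}\,\omega_i\otimes\omega_j\leq CN\omega.
\]
As $\Var W_R(f)=\sum_i\Var f(W_i)+H_R[f]$, we obtain (c). Continuity in $R$ follows from \eqref{eq:deriv} and \eqref{eq:density}.
\end{proof}

Unlike in Theorem A, the intensity and the correlations of the correcting points now depend on the free points that have to compensate for them. We break this circle with Brouwer's fixed point theorem.

\begin{proof}[Proof of Theorem B]
Let $\delta>0$ be small, depending only on $X$. The constants $C$ below do not depend on $\delta$. We assume that $\eps:=tn^{-1/d}\leq\delta^3$, which is a condition of the form $n\geq C_Xt^d$. Choose $N$ between $\delta^2n$ and $2\delta^2n$ such that $n-N=2l$ is even. Then $N\geq C_0t^d$.

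We identify functions and kernels on $X$, including $\omega$, with their pull-backs to $[0,1]$ by $\gamma$. This preserves integrals. We also identify a kernel on $[0,1]$ with the operator it defines on $L^2([0,1])$.

Fix an integer $J\geq n$, and cut $[0,1]$ into a grid of $J$ equal intervals. Let $\mathcal K$ be the set of pairs $(p,H)$, where $p$ is a function constant on the grid intervals, $H$ is a symmetric kernel constant on the grid squares, and
\[
0\leq p\leq n/2,\qquad\int p=N,\qquad|H|\leq\delta n\omega.
\]
It is a nonempty compact convex subset of a finite-dimensional space. We think of $p$ as a guess for the intensity of the correcting points, and of $H$ as a guess for the correlations to be cancelled. To each $(p,H)\in\mathcal K$ we attach a random $n$-tuple.

\smallskip
\textit{Step 1: the free points.} Put $q:=n-p$, and cut $[0,1]$ into consecutive intervals $I_1,\dots,I_l$ with $\int_{I_k}q=2$. Their lengths lie between $2/n$ and $4/n$. Let $y_k$ be the image under $\gamma$ of the left endpoint of $I_k$, and let $\nu_k:=\frac12q\one_{I_k}$, which is a probability density. Put
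\[
Pf:=\sum_{k=1}^l\Big(\int f\nu_k\Big)\one_{I_k},\qquad Q:=I-P,\qquad\kappa:=-\frac12\,Q^*\Big(H+\frac4nH^2\Big)Q,
\]
where $H^2$ is the square of the operator $H$. The kernel of $P$ is at most $n/2$ and is carried by the squares $I_k\times I_k$. With \eqref{eq:omega}, this shows that $|\kappa|\leq C\delta n\omega$. Since $Q\one_{I_k}=0$, the integral of $\kappa$ over any $I_k$, in either variable, is zero.

By Schur's test, $H$ has operator norm at most $C\delta n\leq n/4$. Writing $f=Qf+Pf$, and using $2\langle HQf,Pf\rangle\leq\frac4n\Vert HQf\Vert_2^2+\frac n4\Vert Pf\Vert_2^2$, we obtain
\begin{equation}\label{eq:gain}
H[f]\leq-2\kappa[f]+\frac n2\Vert Pf\Vert_2^2\leq-2\kappa[f]+\int(Pf)^2q.
\end{equation}

We draw two points in each interval. First let $U_1,\dots,U_l$ be independent, with densities $\nu_1,\dots,\nu_l$, and put
\[
\theta_k:=\frac{\kappa(U_k,\cdot)}{\nu_k(U_k)},\qquad\text{so that}\qquad\ee\theta_k=0,\qquad|\theta_k|\leq C\delta\,\omega(y_k,\cdot).
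\]
Given these points, let $U_{l+1},\dots,U_{2l}$ be independent, where $U_{l+j}$ has density
\[
\nu_j+\one_{I_j}\sum_{k=1}^l\theta_k.
\]
This is a probability density, since $\int_{I_j}\theta_k=0$ and $\sum_k|\theta_k|\leq C\delta n\leq n/4$. We extend the notation by $\nu_{l+j}:=\nu_j$, $y_{l+j}:=y_j$ and $\theta_{l+j}:=0$. Each $U_k$ then has density $\nu_k$. The free points are $Y_k:=\gamma(U_k)$, for $1\leq k\leq2l$.

\smallskip
\textit{Step 2: the correcting points.} We have $|Y_k-y_k|\leq Cn^{-1/d}=C\eps/t$. So the field
\[
R:=-\frac1N\sum_{k=1}^{2l}\Gamma_{y_k}\big(\exp_{y_k}^{-1}Y_k\big)
\]
is well defined, and $\Vert R\Vert\leq C\eps n/(Nt)\leq C\delta/t<\eta/t$. Given the $U_k$, draw $W_R$ as in Lemma \ref{lem:correct}, and put $Z:=(Y,W_R)$. By \eqref{eq:flux} and Lemma \ref{lem:correct}(a), for $v\in\pol_t$, the quantity
\begin{equation}\label{eq:constant}
Z(v)=\sum_iv(a_i)+\sum_kv(y_k)
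\end{equation}
is deterministic. With $p':=\ee p_R$, we have $\ee Z(f)=\int f\,(n-p+p')$ for all continuous $f$.

\smallskip
\textit{Step 3: the variance.} Let $\ee_k$ be the expectation given $U_1,\dots,U_k$, and let $\beta_k:=\ee_kp_R-\ee_{k-1}p_R$. We claim that
\begin{equation}\label{eq:beta}
|\beta_k|\leq C\eps\,\omega(y_k,\cdot).
\end{equation}
Changing $U_k$ within its interval changes $R$ by at most $C\eps/(Nt)$ in the norm $\Vert\cdot\Vert_{y_k}$. By Lemma \ref{lem:correct}(b), it changes $p_R$ by at most $c_k:=C\eps\,\omega(y_k,\cdot)$. For $k>l$, conditional independence then gives the claim. For $k\leq l$, changing $U_k$ also changes the conditional law of $U_{l+j}$, by at most $C\omega(y_k,y_j)/n$ in total variation. Replacing these laws one at a time, we see that the oscillation of $\ee_lp_R$ in $U_k$ is at most
\[
c_k+\frac Cn\sum_{j=1}^l\omega(y_k,y_j)\,c_j\leq Cc_k.
\]
As $U_1,\dots,U_l$ are independent, the claim follows.

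Let $f$ be a continuous function on $X$. The martingale $\ee_kZ(f)$ has increments
\[
\big(f(U_k)-\ee_{k-1}f(U_k)\big)+\int f\,(\theta_k+\beta_k)\qquad(1\leq k\leq2l),
\]
and both summands are conditionally centered. We expand their squares. We have
\[
\sum_k\ee\big(f(U_k)-\ee_{k-1}f(U_k)\big)^2\leq\sum_k\Var f(U_k)=\int f^2q-\int(Pf)^2q
\]
and $\sum_k\ee\big[f(U_k)\int f\theta_k\big]=\kappa[f]$. The variance of $Z(f)$ given all the $U_k$ is bounded by Lemma \ref{lem:correct}(c). Altogether,
\[
\Var Z(f)\leq\int f^2(q+p')-\int(Pf)^2q+2\kappa[f]+H'[f],
\]
where $H'$ is the symmetrization of the kernel
\[
\ee H_R(u,w)+\sum_k\ee\big[(\theta_k+\beta_k)(u)\,(\theta_k+\beta_k)(w)\big]+2\sum_k\nu_k(u)\,\ee\big[\beta_k(w)\mid U_k=u\big].
\]
By \eqref{eq:gain}, we conclude that
\begin{equation}\label{eq:variance}
\Var Z(f)\leq\int f^2\,(n-p+p')+(H'-H)[f].
\end{equation}
Moreover, Lemma \ref{lem:correct}, \eqref{eq:beta} and \eqref{eq:sums} give
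\begin{equation}\label{eq:bounds}
0\leq p'\leq C\delta^2n,\qquad\int p'=N,\qquad|H'|\leq C\big(N+(\delta+\eps)^2n+\eps n\big)\omega\leq C\delta^2n\omega.
\end{equation}

\smallskip
\textit{Step 4: the fixed point.} Let $\bar p'$ and $\bar H'$ be the averages of $p'$ and $H'$ over the grid intervals and the grid squares. On each square, $\omega$ varies by a bounded factor. So \eqref{eq:bounds} shows that $(\bar p',\bar H')\in\mathcal K$ if $\delta$ is small enough, independently of $J$.

The map $(p,H)\mapsto(\bar p',\bar H')$ is continuous. Indeed, along a convergent sequence in $\mathcal K$, the endpoints of the $I_k$ converge, because $q\geq n/2$, and hence so do the $y_k$. Away from the limiting endpoints, $\nu_k$, $\kappa$ and the joint density of $(U_k)$ converge pointwise and boundedly. So do $p_R$, $H_R$, $\theta_k$ and $\beta_k$, as functions of $(U_k)$, and dominated convergence applies.

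By Brouwer's theorem, we can choose $(p,H)$ such that $p=\bar p'$ and $H=\bar H'$. Let $Z^{(J)}$ be the corresponding tuple, and let $J\to\infty$, with $n$ and $t$ fixed. The functions $p'$ and $H'$ are bounded uniformly in $J$, and $f\circ\gamma$ is uniformly continuous. Therefore
\[
\int f\,(p'-p)\to0,\qquad\int f^2(p'-p)\to0,\qquad(H'-H)[f]\to0.
\]
Since $X^n$ is compact, a subsequence of $(Z^{(J)})$ converges in law to a tuple $Z$. By Step 2, $Z$ has intensity $n$, and we put it in a random order to make it an $n$-sample. By \eqref{eq:constant}, $\Var Z(v)=0$ for $v\in\pol_t$. By \eqref{eq:variance},
\[
\Var Z(f)\leq n\Vert f\Vert_2^2
\]
for all continuous $f$. This extends to $L^2(X,\mu)$ by density, because $\ee[Z(f)^2]\leq n^2\Vert f\Vert_2^2$. Applying it to the component of $f$ orthogonal to $\pol_t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the corollary]
Apply Theorem B with $t:=(n/C_X)^{1/d}$. Expanding $f$ in eigenfunctions gives $\dist(f,\pol_t)\leq t^{-s}\Vert\Delta^{s/2}f\Vert_2$.
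\end{proof}

It remains to justify the two standard facts used above.

\begin{compl}
On a closed connected Riemannian manifold, there is a curve satisfying \eqref{eq:curve}, and the kernel of $\Lambda$ satisfies \eqref{eq:kernel}.
\end{compl}

\begin{proof}
There is a measure-preserving, $\frac1d$-H\"older Peano curve from $[0,1]$ onto $[0,1]^d$ \cite{Mil}. Cover $X$ by finitely many closed coordinate cubes, and list them, with repetitions, so that consecutive cubes meet. In each cube, follow its Peano curve backwards from the current point to its start, then forwards to its end, then backwards to a point of the next cube. After rescaling time, we get a $\frac1d$-H\"older curve $\gamma_0:[0,1]\to X$ which maps the Lebesgue measure to $g\mu$, where $1/C\leq g\leq C$. The map $\varphi(u):=\int_0^u\diff w/g(\gamma_0(w))$ is a bi-Lipschitz bijection of $[0,1]$, and $\gamma:=\gamma_0\circ\varphi^{-1}$ satisfies \eqref{eq:curve}.

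For \eqref{eq:kernel}, we follow Cheeger, Gromov and Taylor \cite{CGT}. Put $L:=\sqrt{\Delta_1}/t$. For an even $\phi\in C_c^\infty(\rr)$,
\[
\phi(L)=\frac1{2\pi}\int_\rr\hat\phi(s)\cos(sL)\diff s.
\]
By finite propagation speed for the wave equation on forms, $\cos(sL)$ enlarges supports by at most $|s|/t$. Since $\hat\phi$ decays rapidly, the $L^2$ operator norm of $\phi(L)$, from the ball of radius $1/t$ around $y$ to the ball of radius $1/t$ around $x$, is at most $C_\phi(1+t|x-y|)^{-d-1}$. Taking $\phi(s):=s^{2r}\chi(s)$, we get such a bound for $\Lambda$ composed on either side with any power of $t^{-2}\Delta_1$. Now rescale the two balls to unit size, and apply the interior elliptic estimates and the Sobolev embedding in each variable. This bounds $\nabla_x^j\nabla_y^k\Lambda(x,y)$ at the cost of a factor $Ct^{d/2+j}\,t^{d/2+k}$, which is \eqref{eq:kernel}.
\end{proof}

\end{document}
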